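# Short Proofs of Efficiency and Linear Convergence for Distributed Inference with Heterogeneous Auxiliary Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu et al. (2026) combine individual-level data with external summary statistics through confidence densities, and compute the resulting estimator by a distributed iteration. We give a short, self-contained proof of their contraction theorem. The theorem assumes local strong convexity, similar local Hessians and an inequality between the associated constants; its refined bound also assumes a Lipschitz Hessian. The existing proof passes through an exact proximal point. Ours uses an explicit point on the ray from the target to the new iterate, and it gives a better factor when the proximal parameter is positive. We also derive their efficiency theorem, under the classical likelihood regularity conditions, from a single expansion. Both theorems concern local solutions. Three details of the published statements are incorrect as printed: a variance formula, a bracket and the scope of a smoothness condition. We give a counterexample to each and prove the corrected statements.

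**Keywords:** heterogeneous auxiliary information, confidence density, communication efficiency, distributed inference, linear convergence

## 1. Introduction

Distributed procedures for massive data either average local estimators once (Zhang et al., 2013) or alternate local optimization with communication. In the second group, Shamir et al. (2014) and Jordan et al. (2019) correct each local loss by the global gradient. Fan et al. (2021) interpret the regularized version of this scheme as an inexact proximal point method (Rockafellar, 1976). They obtain an explicit contraction factor, together with a smaller one that reflects the benefit of averaging. Jiang et al. (2024) analyze the same iteration through function values, for convex local losses and a proximal parameter at least twice the averaged Hessian dissimilarity. Tovmasyan et al. (2026) adapt that analysis to local gradient steps. These function-value results do not give the two factors of Fan et al. (2021).

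A separate difficulty is that some studies release only summary statistics. Lin and Zeng (2010) showed that likelihood-based summaries can be as efficient as individual participant data (IPD). Liu et al. (2015) extended this to studies with heterogeneous parameters by multiplying confidence densities. Yu et al. (2026) join the two lines of work. Their Theorem 2 states that the confidence density (CD) estimator is efficient, and their Theorem 3 states that a distributed algorithm converges to it linearly. Our Theorems 2 and 3 correspond to theirs.

This article makes two contributions. The first and principal one is a simpler proof of the contraction theorem. To our knowledge, its only previous proof is that of Fan et al. (2021), which Yu et al. (2026) follow. That proof introduces the exact proximal point, locates the local solutions near it by one auxiliary lemma, and controls its position by another. It then inverts a Hessian to handle averaging and maximizes a function of one variable. We need none of these constructions. We evaluate gradients at one explicit point, and both bounds follow from an inequality proved by comparing two squares. From the earlier proof we retain the use of strong convexity together with Hessian similarity, and the cancellation of gradient corrections on averaging.

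Second, we prove all parts of the efficiency theorem from one expansion that covers the IPD, CD and working-covariance estimators together. The ingredients here are classical. The gain is that one calculation replaces the separate arguments and the appeals to Liu et al. (2015).

The printed statements need three corrections, so we do not prove them verbatim. The matrix $\hat B$ in their Theorem 2(d) can diverge, a bracket in their bound (7) is misplaced, and their Condition C must include the auxiliary term. The last two corrections restore the form given by Fan et al. (2021).

Section 2 treats the CD estimator and Section 3 the distributed algorithm, each with the relevant counterexamples. Section 4 concludes. The proofs are in Appendix A and the regularity conditions in Appendix B.

## 2. Integrated analysis of individual data and summary results

We first fix the notation and then state the efficiency theorem.

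### 2.1 Setting and notation

There are independent studies $k=0,\dots,K$, with $K\ge1$. Study $k$ has $n_k$ i.i.d. observations with density $h_k(v,\gamma_k)$ and likelihood $L_k(\gamma_k)$. Its parameter is $\gamma_k=\xi_k(\theta)$, where $\theta\in\mathbb R^p$ and $\xi_k$ is a known, three times differentiable map. Stars denote true values. Let $I_k$ be the Fisher information at $\gamma_k^*$, let $J_k(\theta)$ be the Jacobian of $\xi_k$, and put $J_k=J_k(\theta^*)$. We write $n=n_0$ and $N=\sum_kn_k$, and assume $n_k/N\to c_k\in(0,1)$. Norms are Euclidean or operator norms.

The observations $v_1,\dots,v_n$ of study $0$ are available. Each other study reports its maximum likelihood estimator $\hat\gamma_k$ and its inverse observed information $\hat\Sigma_k$. Define

$$
\ell(\theta)=\log L_0(\xi_0(\theta)),\qquad
P(\theta)=\frac1{2n}\sum_{k=1}^K(\xi_k(\theta)-\hat\gamma_k)^T\hat\Sigma_k^{-1}(\xi_k(\theta)-\hat\gamma_k).
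\tag{1}
$$

The CD estimator $\tilde\theta$ maximizes $\ell_A=\ell-nP$, and $\hat\theta_{IPD}$ maximizes $\prod_{k=0}^KL_k(\xi_k(\theta))$. The estimator $\tilde\theta_W$ is obtained on replacing $\hat\Sigma_k$ in (1) by symmetric working matrices $\hat\Sigma_{k,W}$. We assume that $(n_k\hat\Sigma_{k,W})^{-1}$ converges in probability to a positive definite matrix $A_k$, and we set $A_0=I_0$.

**Remark 1** *The regularity conditions are local. As in the proof of Yu et al. (2026), each estimator is therefore understood as the consistent local maximizer of its objective. We prove that it exists and is unique with probability tending to one.*

### 2.2 Asymptotic properties

**Theorem 2** *Assume Conditions B1–B6 of Appendix B, and put $V=(\sum_{k=0}^Kc_kJ_k^TI_kJ_k)^{-1}$. The following hold as $N\to\infty$.*

**(a)** *The estimator $\tilde\theta$ is consistent, $\sqrt N(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,V)$, and $N\{-\nabla^2\ell_A(\tilde\theta)\}^{-1}\to V$ in probability.*

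**(b)** *We have $\sqrt N(\tilde\theta-\hat\theta_{IPD})=o_p(1)$. The asymptotic covariance of $\xi_k(\tilde\theta)$ is at most that of $\hat\gamma_k$, that is, $J_kVJ_k^T\preceq(c_kI_k)^{-1}$. Suppose in particular that $\theta=(\alpha_0,\dots,\alpha_K,\beta)$ and $\gamma_k=(\alpha_k,\beta)$, with scalar $\alpha_k$. Then $\tilde\alpha_k$ is at least as efficient as $\hat\alpha_k$. It is strictly more efficient exactly when the estimators of $\alpha_k$ and $\beta$ from study $k$ are asymptotically correlated.*

**(c)** *The estimator $\tilde\theta_W$ is consistent and $\sqrt N(\tilde\theta_W-\theta^*)\Rightarrow\mathcal N(0,A^{-1}BA^{-1})$, where*

$$
A=\sum_{k=0}^Kc_kJ_k^TA_kJ_k,\qquad B=\sum_{k=0}^Kc_kJ_k^TA_kI_k^{-1}A_kJ_k .
$$

**(d)** *Let $\hat J_k=J_k(\tilde\theta_W)$, and let $\psi_i$ be the gradient of $\log h_0(v_i,\xi_0(\theta))$ at $\tilde\theta_W$. Put $\hat\Lambda=N^{-1}\sum_{i=1}^n\psi_i\psi_i^T$ and*

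$$
\hat A=\hat\Lambda+\frac1N\sum_{k=1}^K\hat J_k^T\hat\Sigma_{k,W}^{-1}\hat J_k,\qquad
\hat B=\hat\Lambda+\frac1N\sum_{k=1}^K\hat J_k^T\hat\Sigma_{k,W}^{-1}\hat\Sigma_k\hat\Sigma_{k,W}^{-1}\hat J_k .
\tag{2}
$$

*Then $\hat A^{-1}\hat B\hat A^{-1}\to A^{-1}BA^{-1}$ in probability. When $\hat\Sigma_{k,W}=\hat\Sigma_k$ for all $k$, this reads $\hat A^{-1}\to V$.*

The proof is in Appendix A.1. In (2), the middle factor $\hat\Sigma_k$ may be replaced by any matrix $S_k$ such that $n_kS_k\to I_k^{-1}$ in probability.

The published formula has $n_k^2\hat J_k(\sum_i\psi_i\psi_i^T)^{-1}\hat J_k^T$ in that position, and this is not consistent. Take $K=1$, two $\mathcal N(\theta,1)$ samples, identity maps and $\hat\Sigma_{1,W}=1/n_1$. Then $\hat A\to1$ and the true asymptotic variance is $1$. The second term of the published $\hat B$, however, equals $n_1^4/(N\sum_i\psi_i^2)$, which diverges.

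## 3. Communication-efficient distributed inference

The results of this section are deterministic. We state the contraction theorem and then show by example why its published form must be corrected.

### 3.1 General case

The internal sample is divided among $T$ machines, each holding $m=n/T$ observations. Let $\ell_t$ be the log-likelihood on machine $t$, and let $F(\theta)=\mathbb E\log h_0(v,\xi_0(\theta))$. Changing signs, we define the local, global and population objectives

$$
Q_t=P-\ell_t/m,\qquad Q=P-\ell/n=\frac1T\sum_{t=1}^TQ_t,\qquad G=P-F .
$$

Thus $\nabla Q(\tilde\theta)=0$. Let $\mathcal B$ be the closed ball with center $\tilde\theta$ and radius $R>0$. The objectives are twice continuously differentiable on $\mathcal B$.

**Algorithm 1** (Yu et al., 2026). Fix $\alpha\ge0$ and $\theta_0$. Given $\theta_s$, machine $t$ computes the minimizer $\theta_{s+1,t}$ of

$$
H_t(\theta)=Q_t(\theta)-\langle\nabla Q_t(\theta_s)-\nabla Q(\theta_s),\theta\rangle+\frac\alpha2\|\theta-\theta_s\|^2 .
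\tag{3}
$$

The next iterate is $\theta_{s+1}=T^{-1}\sum_t\theta_{s+1,t}$.

The conditions below say nothing about the objectives outside $\mathcal B$, so we take the minimizer over $\mathcal B$. We show that it is an interior point, and hence the only stationary point of $H_t$ in $\mathcal B$. It is the unconstrained minimizer whenever the latter lies in $\mathcal B$. This is always so when $Q_t$ is convex on $\mathbb R^p$, as Fan et al. (2021) assume.

**Condition A (Homogeneity).** On $\mathcal B$, $\|\nabla^2Q_t-\nabla^2G\|\le\delta/2$ for every $t$.

**Condition B (Strong convexity).** On $\mathcal B$, $\nabla^2Q\succeq\rho I$ and $\nabla^2G\succeq\rho I$, where $\rho>0$.

**Condition C (Smoothness).** On $\mathcal B$, $\nabla^2G$ is Lipschitz with constant $M$.

Conditions A and B are those of Yu et al. (2026). They impose Condition C on $F$ in place of $G$, which is the same requirement when $\xi_1,\dots,\xi_K$ are affine.

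Let $\rho_0\le\rho$ be any number such that $\rho_0+\alpha>0$ and $\nabla^2Q_t\succeq\rho_0I$ on $\mathcal B$ for all $t$. Yu et al. (2026) use the largest such number in $[0,\rho]$. Put

$$
\kappa=\frac{\delta}{\rho_0+\alpha},\qquad\omega=\sqrt{\rho^2+2\alpha\rho}.
$$

**Theorem 3** *Assume Conditions A and B, $\theta_0\in\mathcal B$ and $\kappa^2<\rho/(\rho+2\alpha)$. Then, for every $s\ge0$,*

$$
\|\theta_{s+1}-\tilde\theta\|\le\frac{\kappa\omega+\alpha}{\rho+\alpha}\,\|\theta_s-\tilde\theta\| .
\tag{4}
$$

*If Condition C also holds, then*

$$
\|\theta_{s+1}-\tilde\theta\|\le\frac{\kappa_s\omega+\alpha}{\rho+\alpha}\,\|\theta_s-\tilde\theta\|,\qquad
\kappa_s=\kappa\min\Big\{1,\ \frac{\delta}{\rho+\alpha}\Big(1+\frac{M\|\theta_s-\tilde\theta\|}{\rho_0+\alpha}\Big)\Big\}.
\tag{5}
$$

*Both factors are strictly less than one.*

The proof is in Appendix A.2. It allows any starting point in $\mathcal B$, whereas the published theorem requires $\|\theta_0-\tilde\theta\|\le R/2$. The same proof also gives the following.

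**Corollary 4** *Theorem 3 remains true with its hypothesis on $\kappa$ replaced by $\kappa^2<\rho/(\rho+\alpha)$, and with $\omega$ replaced by $\max\{\rho,\kappa(\rho+\alpha)\}$.*

For $\alpha>0$ this hypothesis is weaker, and the new $\omega$ is smaller, since it is at most $\sqrt{\rho^2+\alpha\rho}$.

### 3.2 A special example: a linear model

Bound (7) of Yu et al. (2026) differs from (5) in two ways. It has $\big(1+\frac M{\rho_0+\alpha}\big)\|\theta_s-\tilde\theta\|$ in place of the bracket in (5), and its $M$ refers to $F$ alone. Each difference makes the bound false.

Let the internal model be $Y=\theta X+\varepsilon$, with standard normal noise, $\mathbb EX^2=1$ and $\theta^*=0$. Take $T=2$. Suppose that $\sum X_iY_i=0$ on each machine, and that the averages of $X_i^2$ on the two machines are $1.1$ and $0.9$. Let $\xi_1(\theta)=\theta$, $\xi_2(\theta)=\max(\theta,0)^4$ and $\hat\gamma_1=\hat\gamma_2=0$, with variances such that

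$$
P(\theta)=\theta^2/2+b\max(\theta,0)^8 .
$$

The value $b=0$ means that the second external study is absent.

Here $\tilde\theta=0$, $\rho=2$, $\rho_0=1.9$ and $\delta=0.2$. Since $F$ is quadratic, the published Condition C holds with $M=1$. Take $R=2$ and $\alpha=0$. The local solutions satisfy

$$
Q_1'(\theta_{s+1,1})=0.1\,\theta_s,\qquad Q_2'(\theta_{s+1,2})=-0.1\,\theta_s .
$$

For $b=0$ these equations give $\theta_{s+1}=-\theta_s/399$. The published bracket would give $|\theta_{s+1}|=O(\theta_s^2)$, which fails for small $\theta_s\neq0$.

Now take $\theta_0=1$ and let $b\to\infty$. Then $\theta_{1,1}\to0$ and $\theta_{1,2}=-1/19$, so $|\theta_1|\to1/38$. With $M=1$, either placement of the bracket gives the bound $\frac2{19}\cdot\frac1{10}\cdot\frac{29}{19}<\frac1{60}$. Hence the curvature of $P$ cannot be left out of Condition C.

## 4. Discussion and conclusions

The proximal point is a natural way to motivate Algorithm 1, but the analysis does not need it. Only the distance of the new iterate from $\tilde\theta$ is to be bounded, and for that it is enough to examine one ray.

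Our proof uses Condition A only through the two bounds $\|\nabla^2Q_t-\nabla^2Q\|\le\delta$ and $\|\nabla^2Q_t-\nabla^2G\|\le\delta$. With the choice $G=Q$, it therefore also proves Theorem 3.1 of Fan et al. (2021) for twice continuously differentiable penalties. We have not treated their nonsmooth penalties, and we do not claim that the factor in Corollary 4 is optimal.

## Appendix A. Proofs

We prove Theorem 2 first, and then Theorem 3 and Corollary 4. Both arguments use the standard observation that, at a minimizer over a ball, the derivative in the outward radial direction is nonpositive.

### A.1 Proof of Theorem 2

The following lemma is a form of the classical argument for likelihood equations (Cramér, 1946; Lehmann and Casella, 1998, Chapter 6). "Locally uniformly" means uniformly on balls about the true value with radii $r_N$, for every sequence $r_N\to0$.

**Lemma 5** *Let $\Psi=\Psi_N$ be random $C^2$ functions near $\theta^*$. Suppose that $\nabla\Psi(\theta^*)=O_p(N^{-1/2})$ and that $\nabla^2\Psi=D+o_p(1)$ locally uniformly, where $D$ is positive definite. Then, with probability tending to one, $\Psi$ has a local minimizer $\hat\theta$, and*

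$$
\hat\theta-\theta^*=-D^{-1}\nabla\Psi(\theta^*)+o_p(N^{-1/2}).
$$

*Any consistent sequence of stationary points equals $\hat\theta$ with probability tending to one.*

*Proof.* Take $r_N\to0$ with $\sqrt Nr_N\to\infty$. Let $\hat\theta=\theta^*+\Delta$ minimize $\Psi$ over $\|\Delta\|\le r_N$. Then

$$
\nabla\Psi(\hat\theta)=\nabla\Psi(\theta^*)+(D+o_p(1))\Delta,\qquad\langle\nabla\Psi(\hat\theta),\Delta\rangle\le0 .
$$

Together these give $\Delta=O_p(N^{-1/2})$. So, with probability tending to one, $\hat\theta$ is interior and $\nabla\Psi(\hat\theta)=0$, which yields the expansion. Uniqueness holds because $\Psi$ is strictly convex on the ball with probability tending to one, and $r_N$ may decrease arbitrarily slowly. ∎

**A common expansion.** Put $Z_k=n_k^{-1/2}I_k^{-1}\nabla\log L_k(\gamma_k^*)$. These vectors are independent, and $Z_k\Rightarrow\mathcal N(0,I_k^{-1})$. Each of the three estimators minimizes a sum $\Psi(\theta)=\sum_{k=0}^Kq_k(\xi_k(\theta))$. Every term, with an associated weight $W_k$, is of one of two kinds:

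$$
\begin{aligned}
q_k(\gamma)&=-N^{-1}\log L_k(\gamma),&W_k&=I_k;\\
q_k(\gamma)&=(2N)^{-1}(\gamma-\hat\gamma_k)^T\hat\Sigma_{k,W}^{-1}(\gamma-\hat\gamma_k),&W_k&=A_k .
\end{aligned}
$$

Both kinds satisfy

$$
\sqrt N\,\nabla q_k(\gamma_k^*)=-\sqrt{c_k}\,W_kZ_k+o_p(1),\qquad
\nabla^2q_k=c_kW_k+o_p(1)\ \text{ locally uniformly}.
\tag{A.1.1}
$$

For the first kind, this follows from the definition of $Z_k$, the law of large numbers and B5. Lemma 5 applied to this $q_k$ then gives

$$
\sqrt{n_k}(\hat\gamma_k-\gamma_k^*)=Z_k+o_p(1),\qquad(n_k\hat\Sigma_k)^{-1}=I_k+o_p(1).
\tag{A.1.2}
$$

Differentiating the quadratic and using (A.1.2) gives (A.1.1) for the second kind. It also shows that the choice $\hat\Sigma_{k,W}=\hat\Sigma_k$ has $W_k=I_k$.

By (A.1.1), $\nabla q_k=o_p(1)$ locally uniformly. The second derivatives of $\xi_k$ therefore contribute $o_p(1)$ to the chain rule, and locally uniformly

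$$
\nabla^2\Psi=D+o_p(1),\qquad D=\sum_kc_kJ_k^TW_kJ_k .
$$

The kernel of $D$ is $\bigcap_k\ker J_k$, which is trivial by B6. Lemma 5 now yields

$$
\sqrt N(\hat\theta-\theta^*)=D^{-1}\sum_{k=0}^K\sqrt{c_k}\,J_k^TW_kZ_k+o_p(1),\qquad\nabla^2\Psi(\hat\theta)=D+o_p(1).
\tag{A.1.3}
$$

With $W_k=A_k$ this is part (c). For both $\tilde\theta$ and $\hat\theta_{IPD}$ we have $W_k=I_k$ for all $k$. This proves part (a) and the first assertion of (b).

**The rest of part (b).** We use the variance identity of Hausman (1978), which is immediate here. Let $U$ and $U_k$ be the joint Gaussian limits of $\sqrt N(\tilde\theta-\theta^*)$ and $\sqrt N(\hat\gamma_k-\gamma_k^*)$. By (A.1.2) and (A.1.3), $\operatorname{Cov}(U,U_k)=VJ_k^T$. Hence

$$
(c_kI_k)^{-1}-J_kVJ_k^T=\operatorname{Var}(U_k-J_kU)\succeq0 .
$$

In the special case, suppose that there is no gain for $\alpha_k$. Then the $\alpha_k$-coordinates of $U$ and $U_k$ are almost surely equal; call this variable $X$. The covariance of $X$ with the $\beta$-part of $U_j$ is the block $V_{\alpha_k\beta}$, for every $j$. It vanishes for $j\ne k$ by independence, so it vanishes for $j=k$ as well. Conversely, if the two parts of $U_k$ are uncorrelated, then $I_k$ is block diagonal. The $\alpha_k$-row of $V^{-1}$ then has the single nonzero entry $c_k(I_k)_{11}$, and there is no gain.

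**Part (d).** The sums over $k\geq1$ in (2) converge to the corresponding parts of $A$ and $B$, by (A.1.2) and the consistency of $\tilde\theta_W$. It remains to show that $\hat\Lambda\to c_0J_0^TI_0J_0$.

Write $\psi_i=\hat J_0^Ts_i(\hat\eta)$, where $s_i(\gamma)=\nabla_\gamma\log h_0(v_i,\gamma)$ and $\hat\eta=\xi_0(\tilde\theta_W)=\gamma_0^*+O_p(n^{-1/2})$. By B4 and B5, the $s_i$ are Lipschitz near $\gamma_0^*$ with i.i.d. integrable constants $C_i$. Integrability gives $\max_iC_i=o_p(n)$, so

$$
\frac1n\sum_i\|s_i(\hat\eta)-s_i(\gamma_0^*)\|^2\le O_p(1)\cdot\frac{\max_iC_i}{n}\cdot\frac1n\sum_iC_i=o_p(1).
$$

The Cauchy–Schwarz inequality and the law of large numbers now give $n^{-1}\sum_is_i(\hat\eta)s_i(\hat\eta)^T\to I_0$, as required. ∎

### A.2 Proof of Theorem 3

Translate so that $\tilde\theta=0$, and suppose inductively that $x=\theta_s\in\mathcal B$. Write $y_t=\theta_{s+1,t}$, $y=\theta_{s+1}$ and

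$$
\mu=\rho+\alpha,\qquad\mu_0=\rho_0+\alpha,\qquad r=\alpha\|x\|/\mu,\qquad w=\omega\|x\|/\mu .
$$

Bounds (4) and (5) then read $\|y\|\le r+\kappa w$ and $\|y\|\le r+\kappa_sw$. The hypothesis on $\kappa$ says that $\kappa\omega<\rho$. Since $\rho\mu\le\omega^2$, we have

$$
\kappa\omega<\rho\le\omega,\qquad\delta\le\kappa\mu\le\omega .
\tag{A.2.1}
$$

In particular, both factors are less than one.

For a unit vector $u$, define the comparison point $z=ru$ and the vector $g=\nabla Q(z)+\alpha(z-x)$. By (3),

$$
\nabla H_t(z)-g=\nabla(Q_t-Q)(z)-\nabla(Q_t-Q)(x).
$$

Condition A implies $\|\nabla^2Q_t-\nabla^2Q\|\le\delta$, because $Q$ is the average of the $Q_t$. Therefore

$$
\|\nabla H_t(z)-g\|\le\delta\|x-z\|,\qquad\frac1T\sum_t\nabla H_t(z)=g .
\tag{A.2.2}
$$

**Lemma 6** *For every unit vector $u$ and every $\lambda\in[0,\omega]$, we have $\langle g,u\rangle\ge\lambda(\|x-z\|-w)$.*

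*Proof.* Let $e=\|x\|-\langle x,u\rangle\ge0$. Since $\nabla Q(0)=0$, Condition B gives

$$
\langle g,u\rangle\ge\mu r-\alpha\langle x,u\rangle=\alpha e .
$$

Also $\|x-z\|^2=(\|x\|-r)^2+2re$, where $0\le\|x\|-r=\rho\|x\|/\mu\le w$ and $\lambda r\le\alpha w$. Thus

$$
\lambda^2\|x-z\|^2\le\lambda^2w^2+2\lambda w\,\alpha e\le(\lambda w+\alpha e)^2 ,
$$

and the claim follows on taking square roots. ∎

**Proof of (4).** If $\|y_t\|>r$, take $u=y_t/\|y_t\|$. We use in turn the minimality of $y_t$, the bound $\nabla^2H_t\succeq\mu_0I$ together with (A.2.2), and Lemma 6 with $\lambda=\delta$:

$$
0\ge\langle\nabla H_t(y_t),u\rangle\ge\mu_0(\|y_t\|-r)+\langle g,u\rangle-\delta\|x-z\|\ge\mu_0(\|y_t\|-r)-\delta w .
$$

So $\|y_t\|\le r+\kappa w$ for every $t$, and averaging gives (4). Since $r+\kappa w<R$, the points $y_t$ and $y$ are interior to $\mathcal B$. This continues the induction and shows that $\nabla H_t(y_t)=0$.

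**Proof of (5).** We may assume that $\kappa_s<\kappa$ and $\|y\|>r$, since otherwise there is nothing more to prove. Put

$$
\lambda=\mu\kappa_s=\delta\kappa(1+M\|x\|/\mu_0),
$$

which is at most $\omega$ by (A.2.1). Take $u=y/\|y\|$ and $\sigma^2=T^{-1}\sum_t\|y_t-z\|^2$. Lemma 6 with parameter $0$ gives $\langle g,y-z\rangle\ge0$. Hence, by strong convexity, $\nabla H_t(y_t)=0$ and (A.2.2),

$$
\mu_0\sigma^2\le-\frac1T\sum_t\langle\nabla H_t(z),y_t-z\rangle\le-\langle g,y-z\rangle+\delta\|x-z\|\sigma\le\delta\|x-z\|\sigma .
$$

Thus $\sigma\le\kappa\|x-z\|$.

By Conditions A and C, $\|\nabla^2Q_t(\theta)-\nabla^2G(z)\|\le\delta+M\|\theta-z\|$ on $\mathcal B$. Integrate $\nabla^2H_t$ from $z$ to $y_t$ and average over $t$. By (A.2.2),

$$
0=g+(\nabla^2G(z)+\alpha I)(y-z)+\varepsilon,\qquad\|\varepsilon\|\le\delta\sigma+\frac M2\sigma^2\le\lambda\|x-z\| .
$$

The last inequality uses $\sigma\le\kappa\|x-z\|$ and $\|x-z\|\le2\|x\|$. Taking the inner product with $u$, and applying Condition B and Lemma 6, we obtain

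$$
0\ge\mu(\|y\|-r)+\langle g,u\rangle-\lambda\|x-z\|\ge\mu(\|y\|-r)-\lambda w .
$$

Therefore $\|y\|\le r+\kappa_sw$, which is (5). ∎

### A.3 Proof of Corollary 4

Appendix A.2 uses the value of $\omega$ and the hypothesis on $\kappa$ only through (A.2.1). If $\kappa^2\mu<\rho$, then $\kappa<1$, and $\omega=\max\{\rho,\kappa\mu\}$ satisfies (A.2.1). ∎

## Appendix B. Regularity conditions

These are the conditions of Yu et al. (2026), imposed on every study $k=0,\dots,K$.

**B1** The true value $\gamma_k^*$ lies in an open subset $\Theta_k^o$ of the parameter space.

**B2** The model $h_k$ is identifiable, and its support does not depend on $\gamma_k$.

**B3** The density $h_k$ has third derivatives in $\gamma_k$ on $\Theta_k^o$.

**B4** At $\gamma_k^*$ the score has mean zero and positive definite covariance $I_k$, and $I_k=-\mathbb E\nabla^2\log h_k(v,\gamma_k^*)$.

**B5** The third derivatives of $\log h_k$ are bounded on $\Theta_k^o$ by an integrable function of $v$.

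**B6** The point $\theta^*$ is interior to its parameter space, and $\sum_{k=0}^Kc_kJ_k^TI_kJ_k$ is positive definite.
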